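# Solving Equations via Splitting into Inequalities: Subexponentially Many Split Systems Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of $m$ linear equations and arbitrarily many linear inequalities gives rise to $2^m$ split systems, in which every equation is replaced by one of its two inequalities. It is known that, if one solution is picked from each split system, the convex hull of these $2^m$ points contains a solution of the original system. We prove that $2^{O(\sqrt{m\log m})}$ split systems, chosen adaptively by a deterministic rule, are enough. The solution obtained is exact, and the bound holds for all coefficients and whichever solutions are picked. If the nonzero residuals of each picked solution differ in absolute value by a factor of at most $R\ge2$, then $O(m^3\log(m\log R))$ split systems are enough. These bounds count the split systems solved, not arithmetic operations. They extend to convex programs and to continuous monotone variational inequalities whose split problems are solvable. The first bound comes from a general theorem on polyhedral coverings.

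*Keywords:* Linear systems, split systems, intersection mappings, oracle complexity, polyhedral coverings

*2020 Mathematics Subject Classification:* 90C34, 90C25, 90C60, 15A39, 52B55

## 1. Introduction

Consider, in $\mathbb R^n$, the linear system
$$\sigma:=\{a_t'x\ge b_t,\ t\in T;\ \ a_s'x=b_s,\ s\in S\},\tag{1}$$
where $S=\{1,\dots,m\}$, $m\ge2$, and $T$ is any index set disjoint from $S$. Its feasible set is denoted by $\mathcal F(\sigma)$. Every sign vector $\gamma\in\{-1,1\}^m$ defines a *split system*, with feasible set
$$\mathcal F_\gamma(\sigma):=\{x\mid a_t'x\ge b_t,\ t\in T;\ \ \gamma_s(a_s'x-b_s)\ge0,\ s\in S\}.$$

Cánovas, Gómez-Senent and Parra [3] used the representation $\mathcal F=\bigcap_\gamma\mathcal F_\gamma$ to reduce the stability theory of (1) to that of inequality systems. Their reduction rests on the following fact [3, Lemma 4.1], which for $T=\varnothing$ is due to Rohn [16]. If $x^\gamma\in\mathcal F_\gamma(\sigma)$ for every $\gamma$, then
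$$\mathcal F(\sigma)\cap\operatorname{conv}\{x^\gamma\mid\gamma\in\{-1,1\}^m\}\ne\varnothing.\tag{2}$$
From it they obtain the identity
$$d(x,\mathcal F(\sigma))=\max_\gamma d(x,\mathcal F_\gamma(\sigma)).\tag{3}$$

Thus equations can be handled through their split systems, but the reduction involves all $2^m$ of them. This paper asks how many are needed. Suppose that a *solver* is available which, given $\gamma$, either returns some point of $\mathcal F_\gamma(\sigma)$ or reports that this set is empty. We have no control over which point is returned. We choose each new $\gamma$ after seeing the *residual vectors* $(a_s'x^\gamma-b_s)_{s\in S}$ of the previous points.

Our main result (Theorem 5.1) is a deterministic rule which, after
$$2^{O(\sqrt{m\log m})}$$
calls to the solver, has found either an inconsistent split system or an exact solution of (1). The bound does not depend on $n$, on $T$, on the coefficients or on the solver. If the nonzero entries of each residual vector differ in absolute value by a factor of at most $R\ge2$, the same rule needs only
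$$O\big(m^3\log(m\log R)\big)$$
calls. Only calls are counted, and the auxiliary computations of the rule are not claimed to be efficient. We do not settle whether a polynomial bound holds with no assumption on the residuals.

The rule also finds a sign vector attaining the maximum in (3). In dual form, it minimizes a convex function exactly by minimizing it on subexponentially many orthants, provided that these minima are attained and Lagrange multipliers are returned.

Three lines of earlier work are close to this question.

* Cutting plane methods give exact answers after a number of calls that depends on an encoding length or a condition number (see [11] and [7]). No such quantity is bounded in our first result.
* Multidimensional search in the style of Megiddo [14] is independent of the size of the data, but at least exponential in the dimension.
* Minimizing a smooth strictly convex function over faces of an orthant leads to unique sink orientations of the cube [10]. The sink can be found with $O(1.61^m)$ evaluations deterministically [17] and, for acyclic orientations, with $e^{O(\sqrt m)}$ expected evaluations by a randomized rule [9]. These methods need only signs, but they rely on the answers being optimal for one fixed objective.

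We know of no earlier deterministic bound $2^{o(m)}$, valid for all data, for the present problem.

The proof of the first bound alternates two steps. The first queries an $\varepsilon$-net, an idea taken from Haussler and Welzl [12], Clarkson [5] and Meiser [15]. Afterwards, every remaining region with a short description meets few orthants. In point location one would now identify the relevant region by comparing the unknown point with chosen hyperplanes, but our solver allows no such comparison. The second step, Lemma 3.4, replaces it: a polytope with exponentially many faces can be disposed of by treating polynomially many subsets with short descriptions.

The second bound is obtained by shrinking a large finite set of candidates, as Chen, Li and Yannakakis [4] do for fixed points. The queries are selected by a diagonal normalization in the spirit of Forster [8], combined with Ball's plank theorem [1].

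Section 2 reformulates the problem and collects the known results that we need. Section 3 treats general polyhedral coverings (Theorem 3.5), and Section 4 treats answers of bounded range (Proposition 4.3). Section 5 applies both to system (1).

*Remark about notation:* Vectors are columns, $y'x$ is the inner product, and $|p|$ is the vector of absolute values of the entries of $p$. We write $\log$ for $\log_2$. A polytope is a nonempty bounded polyhedron, and it is *solid* if its interior is nonempty. All constants implied by $O(\cdot)$ are absolute.

## 2. Preliminaries

The residual vector of a point of $\mathcal F_\gamma(\sigma)$ lies in the orthant
$$O_\gamma:=\{p\in\mathbb R^m\mid\gamma_ip_i\ge0,\ i=1,\dots,m\}.$$
This is the only property of the solver that will be used.

**Definition 2.1.** In the *orthant problem*, a *query* is a sign vector $\gamma$, and its *answer* is an arbitrary $p\in O_\gamma$. A *rule* chooses each query as a function of the previous answers. It *succeeds* when the set $P$ of answers received satisfies $0\in\operatorname{conv}P$.

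By separation,
$$0\in\operatorname{conv}P\iff K(P):=\{\mu\in\mathbb R^m\mid p'\mu<0\text{ for all }p\in P\}=\varnothing.\tag{4}$$
The set $K(P)$ is an open convex cone, and it misses $O_\gamma$ once $\gamma$ has been queried. In particular, (2) follows from (4).

**Example 2.2.** (i) *A list of queries fixed in advance must contain all $2^m$ sign vectors.* If $\bar\gamma$ is omitted, answer $\gamma$ with $\gamma_ie_i$, where $\gamma_i\ne\bar\gamma_i$ and $e_i$ is the $i$-th unit vector. Then $\bar\gamma\in K(P)$.

(ii) *It is not enough to query only orthants that still meet $K(P)$.* Identify $\gamma$ with $J=\{i\mid\gamma_i=-1\}$, and answer each nonempty $J$ with $-\sum_{i\in J}e_i$. Query the sets in order of nonincreasing cardinality. When $J$ is reached, every earlier set has an element outside $J$. Hence $K(P)$ contains the vector equal to $-1$ on $J$ and to $m$ elsewhere, and all $2^m$ queries are made.

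(iii) *Every rule may need $m+1$ queries*, since the first $m$ answers can be linearly independent.

We shall use the following counting results. Signs take values in $\{-1,0,1\}$.

**Theorem 2.3.**

(i) ([13, Thm. 6.2.1]) *If $M\ge w\ge2$, then $M$ real polynomials of degree at most $g$ in $w$ variables have at most $(50gM/w)^w$ joint sign patterns.*

(ii) ([2, Ch. 3]) *For a real matrix $A$, the set of sign vectors of the vectors $Az$ is determined by the signs of the square minors of $A$.*

(iii) ([6]) *Closed half-spaces cut out at most $2V^d$ different subsets from a set of $V\ge1$ points of $\mathbb R^d$.*

We also need the plank theorem.

**Theorem 2.4** ([1]). *Let $f_1,\dots,f_m$ be linear functionals of norm one on a finite-dimensional normed space, and let $\beta_1,\dots,\beta_m\in\mathbb R$. Then some $\xi$ with $\|\xi\|\le1$ satisfies $|f_i(\xi)-\beta_i|\ge1/m$ for all $i$.*

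## 3. Number of queries for polyhedral coverings

In this section we isolate the two properties of the orthants that yield a subexponential bound. Let $1\le d\le m$ and $B:=[-1,1]^d$. We consider *cells* $C_1,\dots,C_N\subsetneq\mathbb R^d$, with $2\le N\le2^m$, satisfying the following conditions.

(C1) The cells cover $B$.

(C2) There is a list of at most $2^m$ closed half-spaces such that every cell is the intersection of some of them.

The cells are known. A query is now an index $i$, and its answer is an arbitrary closed half-space containing $C_i$, not necessarily from the list. At any moment, $K$ denotes the complement of the union of the answers received. It is open and convex, and it can only decrease. A set is *cleared* when it is disjoint from $K$. The goal is to clear $B$.

Throughout the section,
$$q:=(3m)^5,\qquad\text{so that }\log q\le8m.\tag{5}$$

**Definition 3.1.** A solid polytope $D\subset B$ is *elementary* if it is the convex hull of at most $q$ polytopes, each defined by at most $q$ linear inequalities. The *trace* of $D$ is
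$$\operatorname{tr}D:=\{i\mid D\cap\operatorname{int}C_i\ne\varnothing\}.$$

The cube $B$ is elementary. If $D\subset B$ is a solid polytope, its points lying on none of the boundary hyperplanes from (C2) are dense in $D$. By (C1), each of these points is interior to a cell. Therefore
$$D\subset\bigcup_{i\in\operatorname{tr}D}C_i,\tag{6}$$
and $D$ can be cleared by querying its trace.

**Lemma 3.2.** *Elementary polytopes have at most $2^v$ different traces, where $v:=4q^5$.*

*Proof.* Repeating polytopes and inequalities if necessary, write an elementary $D$ as the convex hull of polytopes $\{y\mid A_jy\le c_j\}$, $j=1,\dots,q$, with exactly $q$ inequalities each. This description has $w=q^2(d+1)\le q^3$ real parameters. Since these polytopes are nonempty and bounded,
$$D=\Big\{\sum_jy_j\ \Big|\ A_jy_j\le\lambda_jc_j,\ \lambda_j\ge0,\ \sum_j\lambda_j=1\Big\}.$$

By Helly's theorem, $D$ meets $\operatorname{int}C_i$ if and only if it meets every intersection of at most $d+1$ of the open half-spaces defining $\operatorname{int}C_i$. By (C2), there are at most $2^{m(m+1)}$ such intersections in total. Write one of them as $\{y\mid u_k'y>\beta_k,\ k=0,\dots,d\}$. It meets $D$ if and only if the homogeneous system
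$$A_jy_j\le\lambda_jc_j,\qquad\lambda_j\ge0,\qquad\sum_j\lambda_j>0,\qquad u_k'\sum_jy_j>\beta_k\sum_j\lambda_j$$
has a solution.

The matrix of this system has at most $2q^2$ rows and $q^2$ columns. It therefore has at most $2^{3q^2}$ square minors, each a polynomial of degree at most $q^2$ in the parameters. By Theorem 2.3(ii), their signs determine whether the system is solvable.

Hence $\operatorname{tr}D$ is determined by the signs of at most $M:=2^{m(m+1)+3q^2}$ fixed polynomials. By Theorem 2.3(i), the logarithm of the number of traces is at most
$$q^3\big(\log(50q^2)+m(m+1)+3q^2\big)\le4q^5.\qquad\square$$

The next lemma is the $\varepsilon$-net step.

**Lemma 3.3.** *Let $D$ be elementary and let $r\ge1$ be an integer. After at most $vr$ queries, either $D$ is cleared or we know a solid polytope $Q$ such that:*

(i) $K\cap D\subset Q\subset D$;

(ii) *$Q$ has at most $q^{3m^3}$ nonempty faces, counting $Q$ itself;*

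(iii) *every elementary $D_1\subset Q$ satisfies $|\operatorname{tr}D_1|\le|\operatorname{tr}D|/r$.*

*Proof.* Consider the traces of elementary subsets of $D$ that have more than $|\operatorname{tr}D|/r$ elements. They are subsets of $\operatorname{tr}D$, and there are at most $2^v$ of them. In any nonempty subfamily, some index belongs to at least a fraction $1/r$ of the members. Choose such indices successively, each time discarding the members already met. Since $2^v(1-1/r)^{vr}<1$, we obtain a set $J$ of at most $vr$ indices meeting all these traces.

Query every $i\in J$, let $H_i$ be the answers, and put
$$Q:=D\setminus\bigcup_{i\in J}\operatorname{int}H_i.$$
Then (i) holds. If $D$ is not cleared, $K\cap D$ has interior points, so $Q$ is a solid polytope. Since $Q$ misses $\operatorname{int}C_i$ for $i\in J$, the trace of an elementary subset of $Q$ is disjoint from $J$. This gives (iii).

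A polytope defined by $q$ inequalities has at most $q^d$ vertices. Hence $D$ has at most $q^{d+1}$ vertices and at most $q^{d(d+1)}\le q^{2m^2}$ facets. So $Q$ is defined by at most $q^{2m^2}+2^m$ inequalities. Every nonempty face of $Q$ is obtained by turning at most $d$ of them into equalities. The number of faces is therefore at most $(q^{2m^2}+2^m+1)^d\le q^{3m^3}$. $\square$

The polytope $Q$ need not be elementary, and its own trace may be almost as large as that of $D$. The following lemma is what allows the argument to be repeated.

**Lemma 3.4.** *Let $Q\subset B$ be a solid polytope with at most $q^{3m^3}$ nonempty faces. Then $Q$ can be cleared by clearing, one after another, at most $q$ adaptively chosen elementary subsets of $Q$.*

*Proof.* We work in rounds and maintain a set $U\supset K$, initially $\mathbb R^d$. Each round intersects $U$ with one open half-space. We stop as soon as $Q$ is cleared. Put
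$$b:=(d+1)\big(\lfloor3m^3\log q\rfloor+1\big),\qquad k:=\lfloor4m^4\log q\rfloor+2.$$
By (5), $2d+b\le66m^5\le q$ and $k+1\le35m^5\le q$.

Suppose that fewer than $b$ rounds have been performed and that $Q$ is not cleared. Then $U$ meets $Q$. The next round has three steps.

*Step 1: the lowest-dimensional faces meeting $U$ have short descriptions inside $U$.* Let $j$ be the least dimension of a face of $Q$ meeting $U$, and let $\mathcal E$ be the family of $j$-dimensional faces meeting $U$.

Take $E\in\mathcal E$. The convex set $U\cap\operatorname{aff}E$ meets $E$ and, by the choice of $j$, misses the relative boundary of $E$. It is therefore contained in $E$. Consequently,
$$E\cap U\subset P_E\subset E,\qquad\text{where }P_E:=\operatorname{cl}(U\cap\operatorname{aff}E).\tag{7}$$
The polytope $P_E$ is obtained by intersecting $\operatorname{aff}E$ with the closures of the half-spaces defining $U$. It is thus defined by at most $2d+b\le q$ inequalities, however many facets $E$ may have.

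*Step 2: a few of these polytopes represent all of them.* We claim that there are $E_1,\dots,E_k\in\mathcal E$ with the following property:

$(*)$ every closed half-space containing $P_{E_1},\dots,P_{E_k}$ contains $P_E$ for more than half of the faces $E\in\mathcal E$.

The polytopes $P_E$ have at most $q^{3m^3}q^d\le q^{4m^3}$ vertices in total. The subfamily $\{E\in\mathcal E\mid P_E\subset H\}$ is determined by the vertices that the half-space $H$ contains. By Theorem 2.3(iii), there are at most $2q^{4m^4}<2^k$ such subfamilies. A subfamily with at most $|\mathcal E|/2$ members contains all entries of at most a fraction $2^{-k}$ of the tuples in $\mathcal E^k$. Some tuple is therefore contained in none of these small subfamilies, and this tuple satisfies $(*)$.

*Step 3: clearing one elementary polytope removes half of the faces.* Fix a solid simplex $\Delta\subset Q$ and put
$$D_1:=\operatorname{conv}\big(\Delta\cup P_{E_1}\cup\dots\cup P_{E_k}\big).$$
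This is an elementary subset of $Q$. Clear it.

If $K$ is now empty, we are done. Otherwise $K$ is a nonempty open convex set disjoint from $D_1$, so some closed half-space $H$ contains $D_1$ and misses $K$. Replace $U$ by $U\setminus H$, which still contains $K$. By $(*)$ and (7), fewer than half of the faces in $\mathcal E$ meet the new set $U$. This ends the round.

Since $U$ decreases, $j$ never decreases. Each value of $j$ is used in at most $\lfloor3m^3\log q\rfloor+1$ rounds, because every such round more than halves the number of $j$-dimensional faces meeting $U$. If we have not stopped earlier, then after $b\le q$ rounds no face of $Q$ meets $U$, and $Q$ is cleared. $\square$

Combining the last two lemmas gives the main result of this section.

**Theorem 3.5.** *Let $d\le m$, and let $N$ cells in $\mathbb R^d$, with $2\le N\le 2^m$, satisfy* (C1) *and* (C2). *There is a deterministic rule which, whatever the answers, clears $B$ with at most*
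$$8q^6\,4^{\sqrt{\log N\,\log q}}\tag{8}$$
*queries, where $q=(3m)^5$.*

*Proof.* Put $\tau:=\lceil\sqrt{\log N\log q}\,\rceil$ and $r:=2^\tau$. Define
$$c_0:=1,\qquad c_j:=vr+qc_{j-1}.$$
We show by induction that, whatever answers have been received before, any elementary $D$ with $|\operatorname{tr}D|\le r^j$ can be cleared with at most $c_j$ further queries.

For $j=0$ this follows from (6). For $j\ge1$, apply Lemma 3.3. If $D$ is not yet cleared, it suffices to clear the polytope $Q$ given by that lemma. By Lemma 3.4, this is achieved by clearing at most $q$ elementary subsets of $Q$. Each of them has a trace with at most $r^{j-1}$ elements, so each costs at most $c_{j-1}$ queries. This completes the induction.

Now take $D=B$ and
$$h:=\lceil(\log N)/\tau\rceil\le\sqrt{\log N/\log q}+1.$$
Then $|\operatorname{tr}B|\le N\le r^h$, and
$$c_h=q^h+vr\,\frac{q^h-1}{q-1}\le vrq^h\le4q^5\cdot2^{\sqrt{\log N\log q}+1}\cdot q\,2^{\sqrt{\log N\log q}}.$$
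This is (8). $\square$

**Corollary 3.6.** *In the setting of Theorem 3.5, assume that the cells are nonempty and contained in $B$, and let $\varphi:\mathbb R^d\to\mathbb R$ be convex. Suppose that a solver returns, for a given $i$, a minimizer $y^i$ of $\varphi$ on $C_i$ and a subgradient $g^i\in\partial\varphi(y^i)$ with $(g^i)'(y-y^i)\ge0$ for all $y\in C_i$. Then a minimizer of $\varphi$ on $B$ can be found with a number of calls bounded by* (8).

*Proof.* If some $g^i$ is zero, $y^i$ is a minimizer. Otherwise, answer the query $i$ with the half-space $\{y\mid(g^i)'(y-y^i)\ge0\}$, on which $\varphi\ge\varphi(y^i)$. When these half-spaces cover $B$, the best of the points $y^i$ received minimizes $\varphi$ on $B$. $\square$

## 4. Number of queries for answers of bounded range

We return to the orthant problem. A vector $p$ has *range at most* $R$ if $|p_i|\le R|p_j|$ whenever $p_j\ne0$. Zero entries are allowed, and no relation is assumed between different answers.

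Put $\delta:=1/(4m)$. We say that $p$ *eliminates* $\mu\in\mathbb R^m$ if
$$p'\mu>\delta\,|p|'|\mu|.$$

**Lemma 4.1.** *Let $W\subset(\mathbb R\setminus\{0\})^m$ be finite and nonempty. There is a sign vector $\gamma$ such that every nonzero $p\in O_\gamma$ eliminates at least $|W|/(4m^2)$ elements of $W$.*

*Proof.* Let $\mathbb E$ denote the average over $\mu\in W$. The function
$$\eta\mapsto\mathbb E\ln\sum_ie^{\eta_i}|\mu_i|$$
is at least $\max_i\eta_i$ minus a constant. It therefore attains its minimum on the hyperplane $\sum_i\eta_i=0$. For a minimizer $\eta$, put
$$u_i(\mu):=\frac{e^{\eta_i}\mu_i}{\sum_je^{\eta_j}|\mu_j|}.$$
Then $\|u(\mu)\|_1=1$, and the optimality condition gives $\mathbb E|u_i|=1/m$ for all $i$.

The functionals $f_i(\xi):=m\,\mathbb E[\xi u_i]$ thus have norm one on $\ell_\infty(W)$. Apply Theorem 2.4 with $\beta_i=-f_i(\mathbf 1)$, and put $\theta:=(\mathbf 1+\xi)/2$. Then $0\le\theta\le1$ and
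$$|\mathbb E[\theta u_i]|\ge\frac1{2m^2}\quad\text{for all }i.$$
Let $\gamma_i$ be the sign of $\mathbb E[\theta u_i]$.

Take a nonzero $p\in O_\gamma$. Let $\pi$ be the positive multiple of $(e^{-\eta_i}p_i)_i$ with $\|\pi\|_\infty=1$. Then $p$ eliminates $\mu$ exactly when
$$g(\mu):=\pi'u(\mu)-\delta\,|\pi|'|u(\mu)|>0.$$
Since $g\le1$, the fraction of eliminated elements is at least
$$\mathbb E[\theta g]\ge\|\pi\|_1\Big(\frac1{2m^2}-\frac\delta m\Big)\ge\frac1{4m^2}.\qquad\square$$

Given $R\ge2$, put $\Lambda:=8m^2R$. Let $G_R$ be the set of vectors whose entries have the form $\pm(1+\delta/2)^k$, with $k$ an integer and $0\le k\le16m^2\ln\Lambda-1$. Then
$$|G_R|\le(32m^2\ln\Lambda)^m.\tag{9}$$

**Lemma 4.2.** *Let $P$ be a finite set of vectors of range at most $R$, with $K(P)\ne\varnothing$. Then some element of $G_R$ is eliminated by no $p\in P$.*

*Proof.* Since $K(P)$ is open, it contains a vector $\mu$ without zero entries. Relabel the coordinates so that $|\mu_1|\le\dots\le|\mu_m|$. Define $\nu$, with the same signs as $\mu$, by
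$$|\nu_1|=1,\qquad\frac{|\nu_{i+1}|}{|\nu_i|}=\min\Big\{\Lambda,\frac{|\mu_{i+1}|}{|\mu_i|}\Big\}.$$

Take $p\in P$, which is necessarily nonzero. Let $j$ be the largest index with $p_j\ne0$, and put $c:=\nu_j/\mu_j>0$. Consider $i<j$. If none of the ratios between $i$ and $j$ has been truncated, then $\nu_i=c\mu_i$. Otherwise $c|\mu_i|\le|\nu_i|\le|\nu_j|/\Lambda$. In both cases $|\nu_i-c\mu_i|\le|\nu_j|/\Lambda$. Since $p'\mu<0$,
$$p'\nu\le\sum_{i<j}|p_i|\,|\nu_i-c\mu_i|\le\frac{mR}\Lambda\,|p_j|\,|\nu_j|\le\frac\delta2\,|p|'|\nu|.$$

Round each $|\nu_i|$ up to the nearest power of $1+\delta/2$, keeping the signs, and call the result $\tilde\nu$. Then
$$p'\tilde\nu\le\delta\,|p|'|\nu|\le\delta\,|p|'|\tilde\nu|,$$
so no $p\in P$ eliminates $\tilde\nu$.

Finally, $1\le|\nu_i|\le\Lambda^{m-1}$ and $\ln(1+\delta/2)\ge1/(16m)$. The exponents used are thus at most $16m(m-1)\ln\Lambda+1$, and $\tilde\nu\in G_R$. $\square$

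**Proposition 4.3.** *There is a deterministic rule for the orthant problem which succeeds within $O(m^3\log(m\log R))$ queries whenever all answers have range at most $R\ge2$. The rule does not need to know $R$.*

*Proof.* Assume first that $R$ is known. Start with $W=G_R$. While $W\ne\varnothing$, query the sign vector given by Lemma 4.1 and delete from $W$ the elements that the answer eliminates. A zero answer gives success at once. Otherwise, by (9), $W$ becomes empty after at most
$$4m^3\ln\big(32m^2\ln(8m^2R)\big)+1\tag{10}$$
queries. At that moment $K(P)=\varnothing$ by Lemma 4.2, and the rule has succeeded by (4).

The bound (10) on the length of a run holds whatever the range of the answers. If $R$ is unknown, perform successive runs with
$$R_j:=\exp\big((2m)^{2^j}\big),\qquad j=0,1,\dots$$
Run $j$ uses $O(m^32^j\log m)$ queries. Success occurs no later than in the first run with $R_j\ge R$. For this run, either $j=0$ or $2^j\ln(2m)<2\ln\ln R$. Summing over the runs proves the bound. $\square$

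## 5. Application to linear systems containing equations

We now apply Theorem 3.5 and Proposition 4.3 to the residual vectors of the split systems.

**Theorem 5.1.** *For every $m\ge2$ there is a deterministic rule with the following property. Let $\sigma$ be any system* (1) *with $m$ equations. Take any solver which, given $\gamma$, returns a point $x^\gamma\in\mathcal F_\gamma(\sigma)$ or correctly reports that $\mathcal F_\gamma(\sigma)=\varnothing$. After at most*
$$2^{O(\sqrt{m\log m})}$$
*calls, the rule has found either an inconsistent split system, in which case $\mathcal F(\sigma)=\varnothing$, or a convex combination $\tilde x$ of the returned points with $\tilde x\in\mathcal F(\sigma)$.*

*If all residual vectors have range at most $R\ge2$, the number of calls is also $O(m^3\log(m\log R))$.*

*Proof.* If the solver reports an empty set, we stop. Otherwise, we answer each query $\gamma$ of the orthant problem with
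$$p^\gamma:=(a_s'x^\gamma-b_s)_{s\in S}\in O_\gamma.$$
If a convex combination of these vectors is zero, the same combination of the points $x^\gamma$ satisfies the equations. It also satisfies the inequalities indexed by $T$. It therefore suffices to succeed in the orthant problem.

The orthants satisfy (C1) and (C2) with $d=m$ and $N=2^m$, the list consisting of the $2m\le2^m$ coordinate half-spaces. A zero answer gives success at once. A nonzero answer $p\in O_\gamma$ gives the half-space $\{\mu\mid p'\mu\ge0\}$, which contains $O_\gamma$. With these half-spaces, the set $K$ of Section 3 is the cone $K(P)$.

By Theorem 3.5, this cone misses $[-1,1]^m$ after at most
$$8q^6\,4^{\sqrt{m\log q}}=2^{O(\sqrt{m\log m})}$$
queries. It is then empty, and (4) gives success.

To obtain both bounds with one rule, alternate the queries of this rule with those of Proposition 4.3, and stop when either succeeds. $\square$

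Since the points $x^\gamma$ are arbitrary, they may be required to have further properties. These pass to $\tilde x$ with no additional calls.

**Corollary 5.2.** *Let the rule of Theorem 5.1 be run, let $\Gamma$ be the set of sign vectors queried, and let $\tilde x$ be the output.*

(i) *Let $f:\mathbb R^n\to\mathbb R$ be quasiconvex, and suppose that every call returns a minimizer of $f$ on $\mathcal F_\gamma(\sigma)$. Then $\tilde x$ minimizes $f$ on $\mathcal F(\sigma)$, and*
$$\min_{\mathcal F(\sigma)}f=\max_{\gamma\in\Gamma}\ \min_{\mathcal F_\gamma(\sigma)}f.$$
*In particular, if $\sigma$ is consistent and $f=\|x-\cdot\|$ for some norm, then $\Gamma$ contains a sign vector attaining the maximum in* (3).

(ii) *Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, and suppose that every call returns a solution of the variational inequality for $F$ on $\mathcal F_\gamma(\sigma)$. Then $\tilde x$ solves the variational inequality for $F$ on $\mathcal F(\sigma)$.*

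*Proof.* (i) By quasiconvexity and the inclusions $\mathcal F(\sigma)\subset\mathcal F_\gamma(\sigma)$,
$$f(\tilde x)\le\max_{\gamma\in\Gamma}f(x^\gamma)\le\inf_{\mathcal F(\sigma)}f\le f(\tilde x).$$

(ii) For $x\in\mathcal F(\sigma)$ and each returned point,
$$F(x)'(x-x^\gamma)\ge F(x^\gamma)'(x-x^\gamma)\ge0.$$
Averaging gives $F(x)'(x-\tilde x)\ge0$. Replace $x$ by $\tilde x+\alpha(x-\tilde x)$, divide by $\alpha$, and let $\alpha\downarrow0$. We obtain $F(\tilde x)'(x-\tilde x)\ge0$. $\square$

There is a dual statement, in which the intersection of the split feasible sets is replaced by their union
$$X:=\{x\mid a_t'x\ge b_t,\ t\in T\}.$$

**Corollary 5.3.** *Let $\varphi:X\to\mathbb R$ be convex. Suppose that a solver returns, for each given $\gamma$, a minimizer $x^\gamma$ of $\varphi$ on $\mathcal F_\gamma(\sigma)$ and a Lagrange multiplier for the split constraints, that is, a vector $\lambda^\gamma\in O_\gamma$ with*
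$$\varphi(x)\ge\varphi(x^\gamma)+\sum_{s\in S}\lambda_s^\gamma(a_s'x-b_s)\quad\text{for all }x\in X.\tag{11}$$
*Then a deterministic rule finds, within $2^{O(\sqrt{m\log m})}$ calls, a point $x^\gamma$ that minimizes $\varphi$ on $X$. If all multipliers have range at most $R\ge2$, it needs $O(m^3\log(m\log R))$ calls.*

*Proof.* Use the multipliers as answers in the orthant problem. By the proof of Theorem 5.1, within the stated number of calls we obtain a convex combination $\sum\alpha_\gamma\lambda^\gamma=0$. Averaging (11) gives $\varphi(x)\ge\sum\alpha_\gamma\varphi(x^\gamma)$ for all $x\in X$. The best returned point is therefore optimal. $\square$

For instance, Corollary 5.3 applies to $\varphi=\psi+\|\cdot\|_1$ on $\mathbb R^m$, with $\psi$ convex, differentiable and bounded below. Here the split feasible sets are the orthants. On each of them the problem is smooth and has a minimizer, and one may take $\lambda^\gamma=\nabla\psi(x^\gamma)+\gamma$.

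**Remark 5.4.** The difficulty addressed here comes from the subproblems being prescribed, as they are in [3] and in Corollaries 3.6 and 5.3. If the equations may be aggregated before splitting, feasibility becomes easy. Add the residual $p_0:=-\sum_sp_s$, and solve the $m+1$ systems that require $p_i\ge0$ for all $i\ne j$, where $j=0,\dots,m$. The resulting residual vectors are the rows of a Markov generator, and a stationary distribution combines them to zero.

**Remark 5.5.** For unrestricted answers, the worst-case number of split systems needed lies between $m+1$ (Example 2.2) and $2^{O(\sqrt{m\log m})}$. We do not know whether it is polynomial. By Proposition 4.3, a superpolynomial lower bound would require answers for which $\log\log R$ grows faster than every power of $m$.
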